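# Matching bounds for the Köppe–Zhou search for extreme functions of the Gomory–Johnson infinite group problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the conjecture of Köppe and Zhou that the polytope $S_r$ of their targeted search has an extreme point with $\Omega(r)$ different slope values, and we show that the maximum is $\frac35r+O(1)$. We also determine two worst cases, taken over all right-hand sides, for continuous piecewise linear extreme functions with breakpoints in $\frac1q\mathbb Z$. Covering all intervals takes $\frac q2-O(1)$ saturation steps, and for a fixed number $k$ of slopes the arithmetic complexity is $\Theta(q^k)$.

## 1. Introduction and statement of results

### 1.1. The group problems and their extreme functions

Many general-purpose cutting planes come from the group relaxations of Gomory and Johnson [4]. In the single-row case one fixes $G=\mathbb R$ or $G=\frac1q\mathbb Z$ and $f\in G\setminus\mathbb Z$. The solutions are the finitely supported $y\colon G/\mathbb Z\to\mathbb Z_+$ with $\sum_x x\,y(x)=f+\mathbb Z$. A function $\pi\colon G/\mathbb Z\to\mathbb R_+$ is *valid* if $\sum_x\pi(x)y(x)\ge1$ for all solutions. A valid function is *minimal* if no other valid function lies below it, and *extreme* if it is not the average of two different valid functions.

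From now on, an *extreme function* is one that is extreme for $G=\mathbb R$, continuous and piecewise linear, with $f$ and all breakpoints in $\frac1q\mathbb Z$.

### 1.2. Questions raised by the computer-based search

Köppe and Zhou [5] designed several search strategies for extreme functions. Their work leaves three quantitative questions about the reach of these strategies.

*Slopes.* Their record of 28 slopes came from a targeted search with $q=36r+22$ and $f=\frac12$. This search prescribes a painting, that is, a set of additive triangles. The slope values $(s_0,\dots,s_{r+1})$ on $[0,\frac12]$ of the even minimal functions with this painting form a polytope $S_r$. They conjectured that some extreme point of $S_r$ has $\Omega(r)$ different slope values [5, Conjecture 5.4].

Basu, Conforti, Di Summa and Paat [2] then constructed extreme functions with any number $k$ of slopes. Their functions need $q\ge8^{k-2}$ and do not settle the conjecture.

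*Covered intervals.* The extremality test of Basu, Hildebrand and Köppe [3] starts from the intervals covered by the Interval Lemma and propagates this property by translations and reflections. We call the number of rounds needed the *depth* of the function. The MIP model in [5, Section 3.5] only admits functions whose depth is at most a parameter `maxstep`. Köppe and Zhou report that a value such as 2 is enough in practice, and that $q$ is the best known bound.

*Denominators.* The *arithmetic complexity* of $\pi$ is the least common denominator of its values on $\frac1q\mathbb Z$. It governs the cost of a search that discretizes function values. In [5, Section 2] it is plotted against $q$ and the number of slopes, and is shown to be at most $10^{q/4}$. The lower bound given there concerns basis determinants rather than extreme functions.

### 1.3. Methods; outline of the paper

Section 2 fixes notation. In Section 3 we describe $S_r$ by $O(r)$ inequalities with a periodic structure. This description gives both a construction and a matching upper bound. Its proof is in Appendix A. In Section 4 we arrange two reflections so that nearly all intervals, up to symmetry, lie on one path. Section 5 treats arithmetic complexity. No proof relies on computer calculations.

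### 1.4. Summary of new results

Our main result proves the conjecture and determines the constant in it.

**Theorem 1.1.** *Let $r\ge8$.*

*(a) The polytope $S_r$ has an extreme point with at least $\frac35r-4$ different slope values whose function is extreme for the infinite group problem.*

*(b) No extreme point of $S_r$ has more than $\frac35r+71$ different slope values.*

Part (a) says more than the conjecture. Evenness is imposed as an extra condition, so an extreme point of $S_r$ is not automatically an extreme function.

Next, the bound `maxstep` $\le q$ can be halved, and after that it can be improved only by an additive constant.

**Theorem 1.2.** *Every extreme function has depth at most $q/2$. For all integers $F\ge43$ with $F\equiv3\pmod4$ and $q\ge F+5$, there is an extreme function for $f=F/q$ with 3 slopes, 36 linear pieces and depth $(F-37)/2$. Hence for every $q\ge48$ the largest depth, over all $f$, is at least $(q-45)/2$.*

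Finally, each slope can contribute a factor of order $q/k$ to the arithmetic complexity, and no more.

**Theorem 1.3.** *An extreme function with $k$ slopes has arithmetic complexity at most $(3q/k)^k$. There is a constant $c>0$ such that, whenever $2\le k\le c\sqrt{q/\log q}$, some $f$ admits an extreme function with $k$ slopes and arithmetic complexity at least $\bigl(q/(72k)\bigr)^k$.*

## 2. Additive faces and covered intervals

### 2.1. Cells, triangles and links

Write $F=qf$ with $0<F<q$, and put $\pi_x=\pi(x/q)$ and $\Delta\pi(x,y)=\pi_x+\pi_y-\pi_{x+y}$. We measure positions in units of $1/q$. The *cell* $[x]$ is the interval $[x,x+1]$. Its *increment* is $\pi_{x+1}-\pi_x$, and its *mirror* is $\overline{[x]}=[F-1-x]$.

By [4], a continuous piecewise linear function with breakpoints in $\frac1q\mathbb Z$ is minimal if and only if
$$\pi_0=0,\qquad \Delta\pi(x,y)\ge0,\qquad \pi_x+\pi_{F-x}=1\qquad(x,y\in\mathbb Z).$$
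These conditions define a polytope $\Pi$. Note that a periodic subadditive function on $\mathbb Z$ is nonnegative.

By the symmetry condition, $\Delta\pi(x,y)=\pi_x+\pi_y+\pi_z-\pi_F$ whenever $x+y+z\equiv F\pmod q$. If this slack is zero, we call the pair $(x,y)$ *additive* and the triple $(x,y,z)$ *tight*. We write the two-dimensional complex of [3, 5] in this symmetric form.

- A *triangle* is a triple of cells $([x],[y],[z])$ with $x+y+z\equiv F-1$ or $F-2$. Its vertices are the three triples of endpoints with sum $\equiv F$. It is *additive* if all three are tight. Its projections in the sense of [5] are $[x]$, $[y]$ and $\overline{[z]}$.
- Cells $[x]$ and $[y]$ are *linked* if $(x+1,y)$ and $(x,y+1)$ are additive. Links are the diagonal additive edges. The horizontal and vertical additive edges join a cell to the mirrors of the cells linked to it.

Each cell is linked to its mirror, and the cells of an additive triangle are pairwise linked. Linked cells have equal increments, both for $\pi$ and for every function that is additive wherever $\pi$ is.

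The saturation process of [5] now reads as follows. The set $\mathcal C_0$ consists of the cells of additive triangles and their mirrors. The set $\mathcal C_{i+1}$ consists of $\mathcal C_i$, the cells linked to a cell of $\mathcal C_i$, and their mirrors. A cell is *covered* if it lies in some $\mathcal C_i$. The *depth* is the least $i$ for which $\mathcal C_i$ contains all cells.

**Theorem 2.1** ([3]; see [5, Theorem 3.2]). *A continuous piecewise linear function with $f$ and all breakpoints in $\frac1q\mathbb Z$ is extreme if and only if its restriction to $\frac1q\mathbb Z$ is a vertex of $\Pi$ and all cells are covered.*

We use two standard observations. The first goes back to the proof of the Two Slope Theorem [4].

**(O1)** If $[x]$ has the same increment as $[0]$, then $([0],[x],\overline{[x]})$ is an additive triangle. The same holds with $[-1]$ in place of $[0]$.

**(O2)** Suppose that every $\pi'\in\Pi$ that is additive wherever $\pi$ is has increments of the form $\alpha\cdot(\text{increment of }\pi)+\beta$. Then $\pi$ is a vertex. Indeed, periodicity gives $\beta=0$, and $\pi'_F=1$ gives $\alpha=1$.

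### 2.2. Passing from an interval to the group

Sections 4 and 5 use a form of the tilting construction of Aráoz, Evans, Gomory and Johnson [1]; see also [6].

Let $\phi\colon\{0,\dots,F\}\to\mathbb R$ be nondecreasing, with $\phi(0)=0<\phi(F)$ and $\phi(x)+\phi(F-x)=\phi(F)$. For $q>F$, extend $\phi$ to be constant on $[F,q]$, and then by $\phi(x+q)=\phi(x)+\phi(F)$. Put
$$\pi_x=\frac1{q-F}\Bigl(\frac{q\,\phi(x)}{\phi(F)}-x\Bigr).\tag{1}$$
This function is periodic and symmetric, and $\Delta\pi$ is a positive multiple of $\Delta\phi$.

**Lemma 2.2.** *(a) If $\phi$ is subadditive on $[0,F]$ and $q\ge2F$, then $\pi$ is minimal.*

*(b) If $\pi$ is minimal for $q=q_0$, then it is minimal for every $q\ge q_0$. In that case a pair in $[0,F]^2$ that is additive for $q$ is additive for $q_0$. The converse holds for pairs with sum at most $F$.*

*Proof.* If $x\in[F,q]$, then $\phi(x+y)\le\phi(q+y)=\phi(x)+\phi(y)$. So only pairs in $[0,F]^2$ matter. If $F\le x+y\le q$, then $\phi(x)+\phi(y)\ge\phi(x)+\phi(F-x)=\phi(x+y)$. This proves (a). For (b), the value $\phi(x+y)$ is nonincreasing in $q$, and it does not depend on $q$ when $x+y\le F$. ∎

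## 3. The targeted search

In this section
$$h=9r+5,\qquad F=2h+1,\qquad q=2F=36r+22.$$

### 3.1. The prescribed partial painting

Color the cells $[0],\dots,[h]$ as follows, where $1\le t\le r$ and $p=9r-3t$.

| color | cells |
|---|---|
| $0$ | $0,\ h$ |
| $t$ | $6t-5,\ 6t-4,\ 6t-2,\ 6t,\ p+5,\ p+7$ |
| $t+1$ | $6t-3,\ 6t-1,\ p+6$ |
| $r+1$ | $6r+1,\dots,6r+4$ |

Each mirror cell gets the same color. The color classes are the connected components of the painting on $[0,F]$ [5, Lemma 5.1 and its proof].

For $s\in\mathbb R^{r+2}$, let $\pi^s$ be the even $q$-periodic function with $\pi^s_0=0$ and increment $s_t$ on the cells of color $t$. It satisfies $\pi^s_x+\pi^s_{F-x}=\pi^s_F$. By definition, $S_r$ is the set of those $s$ for which $\pi^s$ is minimal and the painted triangles are additive.

Up to reordering cells and reflecting at the origin, every triangle painted in [5, Section 5.1] is in the following list. We omit the brackets around cells.

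1. $(0,0,F-1)$ and $(0,h,h)$.
2. For $t=1,\dots,r$ and $p=9r-3t$, the six triangles
$$\begin{gathered}(6t-5,p+7,p+7),\quad(6t-4,p+7,p+7),\quad(6t-3,p+6,p+6),\\(6t-2,p+5,p+7),\quad(6t-1,p+4,p+6),\quad(6t,p+5,p+5).\end{gathered}$$
3. The triangles formed from the cells $6r+1,\dots,6r+4$.

**Lemma 3.1.** *All listed triangles are additive for every $\pi^s$. Hence $S_r=\{s:\pi^s\text{ is subadditive},\ \pi^s_F=1\}$.*

*Proof.* Each triangle has three cells of one color, so its vertices have equal slack. Each triangle in item 1 has a vertex containing $0$, which is tight. In particular $(1,h,h)$ is tight.

Consider the triples
$$\begin{gathered}(6t-5,p+8,p+8),\ (6t-4,p+7,p+8),\ (6t-3,p+7,p+7),\ (6t-2,p+6,p+7),\\(6t-1,p+5,p+7),\ (6t,p+5,p+6),\ (6t+1,p+5,p+5).\end{gathered}$$
The $j$-th triangle in item 2 has the $j$-th and $(j+1)$-st of these as vertices. The first triple for $t=1$ is $(1,h,h)$, and the last triple for $t$ is the first for $t+1$. So all are tight, including $(6r+1,6r+5,6r+5)$. As $\pi^s$ is affine on $[6r+1,6r+5]$, item 3 follows. ∎

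### 3.2. A linear description of $S_r$

Put $d_t=s_t-s_{t+1}$ for $0\le t\le r$. For $0\le i<h$, let $\sigma_i$ be the increment of the cell $[i]$.

We also list the cells $0,\dots,h-1$ in a second order. It begins with $6r+1,\dots,6r+4$. For $t=r,r-1,\dots,1$ it continues with
$$p+5,\ \ p+6,\ \ 6t,\ \ 6t-1,\ \ 6t-2,\ \ 6t-3,\ \ 6t-4,\ \ 6t-5,\ \ p+7,\tag{2}$$
whose colors are $t,t+1,t,t+1,t,t+1,t,t,t$. It ends with the cell $0$. The first $z$ cells in this order form an interval $[y_z,y_z+z]$.

Let $\tau_0,\dots,\tau_{h-1}$ be the increments in this order, and define the linear forms
$$C(z)=\sum_{i<z}(\sigma_i+\tau_i)=\Delta\pi^s(-z,\,y_z+z)\qquad(1\le z\le h).\tag{3}$$

**Proposition 3.2.** *The function $\pi^s$ is subadditive if and only if $d_t\ge0$ for $0\le t\le r$ and $C(z)\ge0$ for $1\le z\le h$. Moreover, each $d_t$ is the slack of a pair of nonnegative integers with sum at most $F$.*

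The proof appears in Appendix A. The necessity of $d_t\ge0$ is [5, Lemma 5.3].

The ten extra additivities that Köppe and Zhou found empirically and used to reach 28 slopes fit this description. They are $d_t=0$ for $t=1,3,5,6,8$ and $C(z)=0$ for $z=4,10,12,19,22$.

### 3.3. The periodic structure

Let $K=\lfloor r/3\rfloor$. For $0\le k<K$, *period $k$* is the set $\{18k+1,\dots,18k+18\}$. From the colors we read off
$$\sigma_{18k+n}=s_{3k+\alpha_n},\qquad \tau_{18k+n}=s_{r+1-2k-\beta_n},$$
where
$$\begin{array}{c|ccccccccccccccccccc}
n&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17&18&19\\\hline
\alpha_n&1&1&2&1&2&1&2&2&3&2&3&2&3&3&4&3&4&3&4\\
\beta_n&0&0&0&1&0&1&0&1&0&1&1&1&2&1&2&1&2&1&2
\end{array}$$
Define the forms
$$\begin{aligned}c_k&=C(18k+1),&g_k&=s_{3k+1}+s_{r+1-2k},\\u_k&=c_k+6g_k-2d_{3k+1},&w_k&=g_k-d_{3k+1}+d_{r-2k}.\end{aligned}$$
Summing the increments in the table gives
$$\begin{aligned}
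C(18k+4)&=c_k+3g_k-d_{3k+1}=\tfrac12(c_k+u_k),\\
C(18k+10)&=u_k+3w_k-d_{3k+2},\\
C(18k+12)&=u_k+5w_k-2d_{3k+2},\\
C(18k+13)&=u_k+6w_k-2d_{3k+2},\\
c_{k+1}&=C(18k+13)+6w_k-6d_{3k+2}-2d_{3k+3}+3d_{r-2k-1},\\
g_{k+1}&=w_k-d_{3k+2}-d_{3k+3}+d_{r-2k-1}.
\end{aligned}\tag{4}$$
Only five inequalities in each period are needed.

**Lemma 3.3.** *Let all $d_t\ge0$, and let $m\le K$. Suppose that $C(z)\ge0$ for $z=18m+1$, for $z=18m+2$, and for all $z\le18m$ congruent to $1,4,10,12$ or $13$ modulo $18$. Then $C(z)\ge0$ for all $z\le18m$.*

*Proof.* By the table, $n\mapsto C(18k+n)$ is concave on $(1,2,3,4)$ and on $(10,11,12)$. This settles $n=2,3,11$ for all $k<m$, and therefore also $n=20$.

Next, $\alpha_{n+2}\ge\alpha_n$ throughout, and the set $\{\beta_n,\beta_{n+1}\}$ is constant for $3\le n\le9$ and for $12\le n\le18$. Hence the same function is concave on each of the progressions
$$(3,5,\dots,11),\qquad(4,6,8,10),\qquad(12,14,\dots,20),\qquad(13,15,17,19).$$
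It is nonnegative at their ends, which settles the remaining $n$. ∎

### 3.4. Result: Extreme functions with $\frac35r-O(1)$ slope values

*Proof of Theorem 1.1(a).* Let $m=\lfloor(r-3)/5\rfloor$ and $T=r-2m$. Then $1\le m<K$ and $T\ge3m+3$.

*Step 1: a chain of equations.* Consider the system
$$\begin{gathered}d_1=0,\qquad d_t=0\quad(3m<t<T),\\ d_{3k+3}=d_{r-2k}=C(18k+12)=C(18k+13)=C(18k+19)=0\quad(0\le k<m).\end{gathered}\tag{5}$$
Given the equations on the $d_t$, formulas (4) turn the three equations on $C$ into
$$g_k=d_{3k+1},\qquad d_{3k+2}=\tfrac12c_k+2g_k,\qquad d_{r-2k-1}=2d_{3k+2}.$$
These imply $g_{k+1}=d_{3k+2}$. Also $c_0=d_0+g_0$, and $c_k=0$ for $1\le k\le m$.

By induction, the solutions of (5) are the vectors with $s_1+s_{r+1}=0$ and
$$\begin{gathered}d_0=4\lambda,\qquad d_{3k+1}=2^k\lambda\quad(1\le k<m),\\ d_{3k+2}=2^{k+1}\lambda,\quad d_{r-2k-1}=2^{k+2}\lambda\quad(0\le k<m).\end{gathered}\tag{6}$$
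Here $\lambda$ and $d_T$ are free, and all other $d_t$ vanish. The solutions with $\lambda=0$ are the multiples of the vector $\chi$, where $\chi_t=1$ for $t\le T$ and $\chi_t=-1$ for $t>T$.

*Step 2: feasibility.* Take $\lambda=1$ and $d_T\ge0$. For $k<m$ we have
$$c_k\ge0,\qquad C(18k+4)=c_k+2g_k\ge0,\qquad C(18k+10)=d_{3k+2}>0.$$
Also $C(18m+n)=(n-1)2^m$ for $1\le n\le4$. Lemma 3.3 gives $C(z)\ge0$ for all $z\le18m+4$.

Now evaluate the forms at $\chi$. We have $\sigma_i(\chi)=1$ for $i<6T-3$, and $6T-3\ge18m+15$. We have $\tau_i(\chi)=1$ for $i=18m+4$ and for $i\ge18m+10$. So no summand in (3) is negative at $\chi$, and $C(z)$ is positive at $\chi$ for all $z\ge18m+5$.

Increasing $d_T$ adds a positive multiple of $\chi$ to $s$. We can therefore choose the least $d_T\ge0$ for which all $C(z)\ge0$. For this $s$,
$$d_T=0\qquad\text{or}\qquad C(z^*)=0\ \text{ for some }z^*\ge18m+5.\tag{7}$$
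By Proposition 3.2, $\pi^s$ is subadditive. It is nonzero and $0\le\pi^s_x\le\pi^s_F$, so $\pi^s_F>0$. Thus $\pi=\pi^s/\pi^s_F$ is minimal, and all its cells are covered by the painting. By (6), $s$ has at least $3m+1>\frac35r-4$ different entries.

It remains to show that $\pi$ is a vertex of $\Pi$. Then $s/\pi^s_F$ is an extreme point of $S_r$, and $\pi$ is extreme by Theorem 2.1.

*Step 3: perturbations.* Let $\bar\pi$ be periodic and additive wherever $\pi$ is, with $\bar\pi_0=\bar\pi_F=0$. We must show $\bar\pi=0$. Since $\pi$ is even and $-F\equiv F$, the even and odd parts of $\bar\pi$ have the same properties. So we may assume that $\bar\pi$ is even or odd.

On $[0,F]$ we have $\bar\pi=\pi^\eta$ for some $\eta$, because the color classes are connected by links. If $d_t$ vanishes at $s$, then it vanishes at $\eta$, by the last statement of Proposition 3.2. If $C(z)$ vanishes at $s$, then (3) gives
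$$\sum_{i<z}\bigl(\sigma_i(\eta)\pm\tau_i(\eta)\bigr)=0,\tag{8}$$
with $+$ in the even case and $-$ in the odd case.

In the even case $\eta$ solves (5), so $\eta=\lambda s+\mu\chi$. Condition (7) gives $\mu=0$, and then $\bar\pi_F=0$ gives $\lambda=0$.

In the odd case, note that for $i\le18m$ the color of $\sigma_i$ is at most $T$ and that of $\tau_i$ exceeds $T$. Hence the entrywise product $\chi\eta$ solves (5), and
$$\eta=\lambda\,\chi s+\mu\,(1,\dots,1).$$
We claim that $\lambda=0$. We have $s_T+s_{T+1}=g_m=2^m$, and therefore $s_T>0$. If $d_T=0$ at $s$, then $0=\eta_T-\eta_{T+1}=2^m\lambda$.

Otherwise, add $\lambda C(z^*)=0$ to equation (8) for $z=z^*$. The result is $2\lambda\sum_{i<z^*}e_i=0$. Here $e_i$ is obtained from $\sigma_i(s)+\tau_i(s)$ by omitting $\sigma_i$ if its color exceeds $T$, and omitting $\tau_i$ if its color is at most $T$. The terms behave as follows.

- Those with $i\le18m$ sum to $C(18m+1)=0$.
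- Those with $18m<i\le18m+9$ equal $s_T$ or $s_T+s_{T+1}$, and so are positive.
- The later ones are $0$ or at least $s_T$.

The sum is positive, so $\lambda=0$. Finally, $0=\bar\pi_F=\mu F$ gives $\eta=0$. ∎

*Remark 3.4.* The function just constructed has at least $4m+2$ slopes, namely $\pm s_t$ for $t\le T$, up to scaling. Its arithmetic complexity is at least $2^{m-1}$, because $d_{T+1}=2^md_2>0$ and the increments of a minimal function differ by at most $2$. Here $m=q/180-O(1)$.

### 3.5. Result: Optimality of the factor $\frac35$

Fix an extreme point $s$ of $S_r$, and let
$$L=\{\eta\in\mathbb R^{r+2}:\eta_t=\eta_u\text{ whenever }s_t=s_u\}.$$
The number of different slope values is $\dim L$.

Call $z$ *retained* if $z>18K$ or $z\equiv1,4,10,12,13\pmod{18}$. By Lemma 3.3, the other inequalities $C(z)\ge0$ are redundant. For a set $Z$ of indices, take the forms $C(z)$ with $z\in Z$ retained that vanish at $s$, and restrict them to $L$. We call their rank the *rank of $Z$*. Since $s$ is an extreme point,
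$$\dim L\le1+\operatorname{rank}\{1,\dots,h\}.\tag{9}$$

**Lemma 3.5.** *Each period has rank at most $3$.*

*Proof.* Write $C_n=C(18k+n)$. By (4), $C_{10}+2C_{13}-3C_{12}=d_{3k+2}$. If all three forms on the left vanish at $s$, then $d_{3k+2}$ vanishes on $L$. So these three forms contribute rank at most $2$, and we are done unless $C_1=C_4=0$ at $s$.

In that case $u_k=0$ at $s$. If at most one of $C_{10},C_{12},C_{13}$ vanishes, the rank is at most $3$. If two vanish, then $d_{3k+2}=0$ by (4). On $L$, all five forms then lie in the span of $c_k,u_k,w_k$. ∎

**Lemma 3.6.** *If $\sigma_{i+2}\ge\sigma_i$ at $s$ for $a\le i\le b-3$, then $\{a,\dots,b\}$ has rank at most $4$.*

*Proof.* By (2), $\tau_{i+2}\ge\tau_i$ for all $i$. For $a\le z\le b-4$,
$$C(z+4)-2C(z+2)+C(z)=\sum_{i\in\{z,z+1\}}\bigl((\sigma_{i+2}-\sigma_i)+(\tau_{i+2}-\tau_i)\bigr).$$
This is a sum of four terms of the form $s_t-s_u$, each nonnegative at $s$. If it vanishes at $s$, then it vanishes on $L$.

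On each parity class, $C$ is convex and nonnegative at $s$, so its zeros are consecutive. Along these zeros the second differences vanish on $L$. Each parity class therefore has rank at most $2$. ∎

There are about $r/3$ periods, so Lemma 3.5 alone gives only the trivial bound. The gain comes from pairing the periods around $k_0=\lfloor r/5\rfloor$. Call a period *active* if it contains a retained $z$ with $C(z)=0$ at $s$.

**Lemma 3.7.** *Let $17\le i<k_0$. If the periods $k_0-i$ and $k_0+i$ both exist and are active, then the ten periods $k_0\pm j$ with $i-4\le j\le i$ have total rank at most $14$.*

*Proof.* Let $k\ge1$ be an active period, with $C(z)=0$. Then $C(z+2)-C(z)\ge0$ and $C(z)-C(z-2)\le0$. Since $s$ is nonincreasing, the table gives
$$s_{3k+1}+s_{r-1-2k}\ge0,\qquad s_{3k+3}+s_{r+2-2k}\le0.$$
Apply the first inequality to $k_0+i$ and the second to $k_0-i$. Using $5k_0\le r\le5k_0+4$, we obtain
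$$s_{3k_0-3i+3}+s_{3k_0+2i+6}\le0\le s_{3k_0-2i-1}+s_{3k_0+3i+1}.$$
Each term on the left is at least the corresponding term on the right. Hence $s$ is constant on each of the index ranges
$$[3k_0-3i+3,\ 3k_0-2i-1]\qquad\text{and}\qquad[3k_0+2i+6,\ 3k_0+3i+1].$$

In period $k$, the increments $\sigma$ have colors $3k+1,\dots,3k+4$. Let $i-4\le j\le i-1$, so that $3j\ge2i+5$. These colors then lie in the first range for $k=k_0-j$, and in the second for $k=k_0+j$. Thus $\sigma$ is constant on each of the two blocks of four periods. By Lemma 3.6, each block has rank at most $4$. The periods $k_0\pm i$ add at most $6$. ∎

*Proof of Theorem 1.1(b).* Since $K-1\le2k_0$, every period has the form $k_0\pm j$ with $0\le j\le k_0$. Go through $j=k_0,\dots,0$ in decreasing order.

If Lemma 3.7 applies with $i=j$, treat the five values $j,\dots,j-4$ together. They contribute rank at most $14<3\cdot5$. Otherwise treat $j$ alone. By Lemma 3.5 it contributes at most $3$, except that the values $j=k_0$ and $1\le j\le16$ may contribute $6$. All periods together thus have rank at most $3(k_0+1)+3\cdot17$.

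At most $12$ indices satisfy $18K<z\le6r$. On the cells $6r+1,\dots,h-1$, the color does not increase in steps of two. So $\{6r+1,\dots,h\}$ has rank at most $4$, by Lemma 3.6. Now (9) gives $\dim L\le3k_0+71$. ∎

## 4. The length of the saturation process

### 4.1. Construction of a function with one long path

Isolated low values of $\pi$ can create additive edges along a long linear piece. This device is due to Basu, Hildebrand and Köppe [3, Section 5], who used it to obtain dense orbits. We place two such values two grid units apart.

Let $p\ge17$ be odd, $F=2p+9$ and $q_0=F+5$. Define $P$ by
$$\begin{array}{c|cccccccccc|c|ccccccc}
x&0&1&2&3&4&5&6&7&8&9&10,\dots,p-3&p-2&p-1&p&p+1&p+2&p+3&p+4\\\hline
P(x)&0&1&1&2&2&3&2&3&2&3&2&3&2&1&2&1&2&2
\end{array}$$
Extend it by $P(F-x)=5-P(x)$ on $[0,F]$, by $P(x)=q_0-x$ on $[F,q_0]$, and then with period $q_0$. All increments are $-1$, $0$ or $1$, and there are 36 linear pieces.

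**Lemma 4.1.** *The function $P/5$ is minimal for $q=q_0$.*

*Proof.* We need $P(x)+P(y)+P(z)\ge5$ whenever $x+y+z\equiv F$. If one entry is $0$ or $\pm1$, this follows from symmetry and the bound on the increments.

Otherwise a violation needs two entries with value $1$, say $x,y\in\{1,2,p,p+2\}$, and $P(x+y)\ge3$. But the possible sums are
$$2,\ 3,\ 4,\qquad p+1,\dots,p+4,\qquad F-9,\ F-7,\ F-5,$$
and $P\le2$ at all of them. ∎

Put $\phi(x)=P(x)+x$ on $[0,F]$, and define $\pi$ by (1). For $q=q_0$ this is $P/5$. By Lemma 2.2(b), $\pi$ is minimal for all $q\ge q_0$. It has 3 slopes and 36 linear pieces.

### 4.2. Result: Extreme functions of depth $\frac q2-O(1)$

*Proof of Theorem 1.2.* The sets $\mathcal C_i$ are closed under mirroring, and they grow strictly until they contain all cells. There are at most $q/2+1$ mirror classes, and $\mathcal C_0$ is nonempty. This proves the upper bound.

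For the lower bound, consider the function $\pi$ above. By (O1), only the *flat* cells, where $P$ has increment $0$, can lie outside $\mathcal C_0$. Let $J=\{[10],\dots,[p-4]\}$. The flat cells are:

- $[1]$, at level $1$;
- $[3]$, $[p+3]$ and the cells of $J$, at level $2$;
- their mirrors, at levels $4$ and $3$.

Flat cells are linked only to flat cells. For $q=q_0$, two flat cells $[x]$ and $[y]$ are linked exactly when $P(x+y+1)$ is the sum of their levels. This leaves three cases.

1. The levels sum to $5$. Then the two cells are mirrors of each other.
2. Both levels are $2$. Then $x=y=p+3$ or $x+y\in\{p+6,p+8\}$. So $[3]$ is linked to $[p+3]$, and the $p-13$ cells of $J$ form the path
$$[10],\ [p-4],\ [12],\ [p-6],\ \dots,\ [p-5],\ [11].$$
There is no loop in $J$, because $p$ is odd.
3. One cell is $[1]$, and the other is followed by an increment $+1$. Among the cells of $J$ and their mirrors, only $[p-4]$ has this property.

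By Lemma 2.2(b), a larger $q$ creates no new links between flat cells and keeps those just displayed.

Thus $J$ and its mirror form a tree that is attached to the other cells by the single link between $[1]$ and $[p-4]$. The only pairwise linked triple that meets this tree is $([1],[1],[p-4])$, which is not a triangle. So the tree is disjoint from $\mathcal C_0$.

The triangle $([1],[1],\overline{[3]})$ is additive. Hence all flat cells are covered and are connected by links. The cell $[p-4]$ is covered in step $1$. The last cells to be covered are $[11]$ and its mirror, in step $p-14=(F-37)/2$.

It remains to check that $\pi$ is a vertex. Let $\pi'\in\Pi$ be additive wherever $\pi$ is. It has increments $b_0,b_1,b_2$ on the cells where $\phi$ has increments $0,1,2$. The pairs $(p,12)$ and $(p+2,10)$ are additive and have the same sum. Therefore $\pi'_{p+2}-\pi'_p=\pi'_{12}-\pi'_{10}$, that is, $b_0+b_2=2b_1$. By (O2) and Theorem 2.1, $\pi$ is extreme.

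For the last claim of the theorem, choose $F\equiv3\pmod4$ with $q-8\le F\le q-5$. ∎

Three slopes is the least possible number here, since by (O1) every extreme function with two slopes has depth $0$.

## 5. Arithmetic complexity for a given number of slopes

### 5.1. An upper bound

*Proof of the upper bound in Theorem 1.3.* Let $b\in\mathbb R^k$ list the different increments of $\pi$. For $0\le x\le q$, let $\nu(x)\in\mathbb Z^k$ count the cells in $[0,x]$ according to their increment. Then $\pi_x=\nu(x)\cdot b$.

Since $\pi$ is a vertex, $b$ is the only solution of
$$\nu(q)\cdot b=0,\qquad\nu(F)\cdot b=1,\qquad\bigl(\nu(x)+\nu(y)-\nu((x+y)\bmod q)\bigr)\cdot b=0,$$
where $(x,y)$ runs over the additive pairs. Choose $k$ independent equations, with matrix $B$. By Cramer's rule, the arithmetic complexity divides $\det B$.

Expanding the rows writes $\det B$ as a sum of at most $3^k$ terms $\pm\det(\nu(x_1),\dots,\nu(x_k))$ with $x_1\le\dots\le x_k$. In each term, replace the rows by their successive differences. The new rows have $\ell_1$-norms $x_1,x_2-x_1,\dots,x_k-x_{k-1}$, which sum to at most $q$. By Hadamard's inequality and the inequality of arithmetic and geometric means, each term has absolute value at most $(q/k)^k$. ∎

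### 5.2. Result: A matching lower bound for $k\le c\sqrt{q/\log q}$

*Proof of the lower bound in Theorem 1.3.* Let $n=q/(72k)$. If $c$ is small enough, then $n>\max\{3k,\sqrt q\}$, and by Chebyshev's estimate the interval $(n,2n]$ contains at least $k$ primes. At most one of them divides $q$. Choose distinct primes $p_0$ and $p_1>\dots>p_{k-2}$ in this interval that do not divide $q$. Set
$$a_0=0,\qquad a_j=\frac1{p_j},\ \ \ell_j=3p_j\quad(1\le j\le k-2),\qquad a_{k-1}=1,\ \ \ell_{k-1}=p_0-3(k-2).$$
Let $w_j=\ell_j+\dots+\ell_{k-1}$, $N=w_1$ and $F=6N$. Then $F\le q/2$ and $\sum_j\ell_ja_j=p_0$.

*Construction.* We start from a coarse version of the pattern of [5] studied in Section 3. Exponents denote repetition. Let $\psi(0)=0$, and let the increments of $\psi$ on $[0,F]$ be the word
$$a_{k-1}^{2\ell_{k-1}}\cdots a_1^{2\ell_1}\;a_1^{\ell_1}\cdots a_{k-1}^{\ell_{k-1}},$$
followed by its reverse. Then $\psi(F)=6p_0$, and $\psi(2x)=2\psi(x)$ for $2N\le x\le3N$.

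We have $\psi=\sum_{j\ge1}(a_j-a_{j-1})\psi_j$, where $\psi_j$ has the increments
$$1^{2w_j}\,0^{3(N-w_j)}\,1^{2w_j}\,0^{3(N-w_j)}\,1^{2w_j}.$$
This word is periodic, and its period begins with all of its ones. So each $\psi_j$ is subadditive.

For $1\le j\le k-2$, let $X_j=[3N-w_j,\,3N-w_{j+1}]$. On the middle third of $X_j$, replace the increments by $1,0,\dots,0$, which keeps their sum. Make the mirrored change on $[3N,F]$. The resulting function $\phi$ is symmetric. It satisfies $0\le\phi-\psi\le1-a_j$ on $X_j$, and $\phi=\psi$ elsewhere on $[0,3N]$. Define $\pi$ by (1). It has $k$ slopes.

*Minimality.* By Lemma 2.2(a), we need only consider nonnegative triples with $x+y+z=F$. Let $z$ be the largest entry, and assume $x,y\ge1$. Then $x,y\le3N$, so
$$\Delta\phi(x,y)\ge\Delta\psi(x,y)-(\phi-\psi)(x+y).$$
The subtracted term is positive only if $x+y$ is interior to some $X_j$. In that case, for $i>j$, we have $\psi_i(u)=\min\{u,2w_i\}$ on $[0,x+y]$ and $x+y>2w_i$. Hence $\Delta\psi_i(x,y)\ge1$. Summing over $i>j$ gives $\Delta\psi(x,y)\ge1-a_j$, as required.

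*Extremality.* The cells with increment $0$ or $1$ are handled by (O1). Let $U$ and $V$ be the outer thirds of $X_j$. All pairs in $(U\cup V)^2$ are additive, and their sums fill $2X_j$. The resulting triangles cover and connect the cells of $U$, $V$, $2X_j$ and their mirrors. These are all the cells with increment $a_j$.

So a function $\pi'\in\Pi$ that is additive wherever $\pi$ is has a single increment $b_j$ where $\phi$ has increment $a_j$. Let $u$ be the left end of $X_j$. The additive pairs $(u,u+2p_j)$ and $(u+p_j,u+p_j)$ have the same sum, which gives
$$p_jb_j=b_{k-1}+(p_j-1)b_0.$$
Thus $b_j=b_0+a_j(b_{k-1}-b_0)$ for all $j$. By (O2) and Theorem 2.1, $\pi$ is extreme.

*Denominators.* Let $v$ be the arithmetic complexity. The increments of $\pi$ are
$$\frac1{q-F}\Bigl(\frac{qa_j}{6p_0}-1\Bigr),$$
and $v$ times each of them is an integer. The case $j=0$ shows that $v'=v/(q-F)$ is an integer. The other cases show that $p_0p_1\cdots p_{k-2}$ divides $v'$. Therefore $v\ge\frac q2\,n^{k-1}\ge n^k$. ∎

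## Appendix A. Proof of Proposition 3.2

Write $\pi=\pi^s$. Since $\pi$ is even and symmetric, it is subadditive if and only if
$$\text{(K)}\quad\pi_{y+z}\le\pi_y+\pi_z\qquad\text{and}\qquad\text{(U)}\quad\pi_y\le\pi_{y+z}+\pi_z$$
hold for all $y,z\ge0$ with $y+z\le F$. To see this, take a pair in $[-F,F]^2$. Opposite signs give an instance of (U). By evenness, the remaining case is a pair $a,b\ge0$. It gives (K) if $a+b\le F$. Otherwise it gives (U) with $y=F-b$ and $z=a+b-F$.

*Necessity.* The forms $C(z)$ are slacks by (3), and $d_0=\Delta\pi(1,1)$. For $t\ge1$ and $p=9r-3t$, the triple $(6t-3,p+7,p+7)$ is tight by Lemma 3.1. So the triple $(6t-3,p+6,p+8)$ has slack $s_t-s_{t+1}=d_t$. This also proves the last statement of the proposition.

For sufficiency, assume that all $d_t$ and all $C(z)$ are nonnegative.

*Step 1: (K) holds.* On $[0,F]$ we have $\pi_x=s_{r+1}x+\sum_td_tN_t(x)$, where $N_t(x)$ counts the cells in $[0,x]$ of color at most $t$. It suffices to show that each $N_t$ is subadditive. This is clear for $N_0(x)=\lceil x/h\rceil$.

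For $t\ge1$, the increments of $N_t$ form the word
$$1^a\,0101\,0^g\,10\,1^a\,01\,0^g\,1010\,1^a,\qquad a=6t-3\ge3,\quad g=9(r-t)+4\ge4.\tag{10}$$
We must show that no factor has more ones than the prefix of the same length. Put $e=g+3$, and write the word as $1^{n_0}01^{n_1}0\cdots01^{n_{2e}}$. Then

- $n_i=a$ for $i=0,e,2e$;
- $n_i=1$ for $i=1,2,e-1,e+1,2e-2,2e-1$;
- $n_i=0$ otherwise.

Let $\Sigma(l)=n_0+\dots+n_{l-1}$. It is enough to show that any $l$ consecutive terms sum to at most $\Sigma(l)$, because then a longest factor with $l-1$ zeros is a prefix.

We have $\Sigma(l)=a+\min\{l-1,2\}$ for $1\le l<e$, and $\Sigma(e)=a+3$. A block of $l\le e$ terms contains at most one term $a$. If it contains none, its sum is at most $3\le a$. If it contains one, then it has at most $\min\{l-1,2\}$ terms equal to $1$ when $l<e$, and at most three when $l=e$. This settles $l\le e$.

For $l>e$ we use that the sequence is a palindrome. A block of $l$ terms has sum $\Sigma(2e+1)-\Sigma(i)-\Sigma(j)$ with $i+j=2e+1-l\le e$. By the case already proved, this is at most $\Sigma(2e+1)-\Sigma(i+j)=\Sigma(l)$.

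*Step 2: (U) holds when $y+z\le h$.* We claim that, for every $t$, the interval $[y_z,y_z+z]$ contains the most cells of color greater than $t$ among the subintervals of $[0,h]$ of length $z$. For $t=0$ this holds because the cell $0$ is listed last.

For $t\ge1$, these cells are the zeros among the first $h$ letters of (10). They form one run of length $g$ and three isolated zeros. The order (2) first exhausts the run. It then gains a zero at every second step until it has all $g+3$.

No interval does better. An interval that misses the run has at most two zeros. An interval of length $z$ that meets the run and contains $j$ isolated zeros contains at least $j$ ones. It thus has at most $\min\{g+j,z-j\}\le\lfloor(z+g)/2\rfloor$ zeros. This proves the claim.

As all $d_t\ge0$, the interval $[y_z,y_z+z]$ minimizes $\pi_{y+z}-\pi_y$. Hence $\pi_z+\pi_{y+z}-\pi_y\ge C(z)\ge0$. Together with Step 1, this shows
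$$\pi_{u+v}\le\pi_u+\pi_v\qquad\text{whenever }|u|,|v|,|u+v|\le h.\tag{11}$$

*Step 3: (U) holds in general.* Every $w\in[0,F-1]$ can be written as $w=a+b$ with $0\le a,b\le h$ and $\pi_w=\pi_a+\pi_b$. For $w\le h$, take $b=0$. For $w>h$, use a tight triple $(F-w,a,b)$. Such a triple exists because the vertices of the triangles in items 2 and 3 of Section 3.1 have entries in $[1,h]$, and every point of $[1,h]$ occurs among them.

Let $x=F-y-z$. The slack of (U) is $\pi_F+\pi_z-\pi_x-\pi_y$, which is symmetric in $x$ and $y$. So we may assume $y\le x$, and then $y\le h$.

If $x\ge1$, decompose $y+z=a+b$ and $z=a'+b'$ as above. Since $y=(a-a')+(b-b')$, three applications of (11) give
$$\pi_y\le\pi_{a-a'}+\pi_{b-b'}\le\pi_a+\pi_{a'}+\pi_b+\pi_{b'}=\pi_{y+z}+\pi_z.$$
Taking $y=0$ shows that $\pi_z\ge0$ for $0\le z<F$. In the remaining case $x=y=0$, the slack is $2\pi_F=2\pi_1+2\pi_{F-1}\ge0$. ∎
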